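\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating Partition Functions in Time $O(1/\eps^2)$\\ at Every Fixed Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly the log partition function of a dense graphical model on $n$ nodes can be estimated. For a $\Delta$-dense Ising model of total interaction strength $\beta n$, Jain, Koehler and Mossel (2017) achieved additive error $\eps(1+\beta)n$ in time $2^{\tilde O(1/\eps^2\Delta)}$, independent of $n$, and asked for the optimal running time. For pairwise interactions, later results can be combined to give a polynomial in $1/\eps$ whose degree grows with $\beta^2/\Delta$.

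We achieve the same error in time $2^{\tilde O(\min\{1+\beta,\,1/\eps\}^2/\Delta)}/\eps^2$. At any fixed temperature and density this is $O(1/\eps^2)$, and we show that $\Omega(1/\eps^2)$ probes are necessary. The algorithm handles binary Markov random fields of any fixed order, with couplings of arbitrary signs, and does not require correlation decay.

To our knowledge this is the first algorithm for the problem with the optimal dependence on $\eps$, in either time or probes. As an application, we obtain a faster algorithm for the magnetization.
\end{abstract}

\section{Introduction}

Estimating the partition function $Z$ of a graphical model is a basic step in statistical physics and in inference. Markov chains do this in polynomial time for important classes, such as ferromagnetic Ising models \cite{JS}. Variational methods give coarser estimates, but they remain available at low temperature with couplings of both signs. Risteski \cite{Ris} used them to approximate $\log Z$ for a $\Delta$-dense Ising model to within $\eps\|\vec J\|_1$ in time $n^{O(1/\eps^2\Delta)}$, where $\|\vec J\|_1$ is the sum of the absolute values of the couplings.

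Jain, Koehler and Mossel \cite{JKM} removed the dependence on $n$. Their main theorem gives error $\eps(n+\|\vec J\|_1)$ in time $2^{\tilde O(1/\eps^2\Delta)}$, provided $n\ge 2^{C/\eps^2\Delta}$. They proved that $\Omega(1/\eps\Delta)$ entries of $J$ must be probed, and left open both the optimal running time and the optimal number of probes.

The ratio $\beta=\|\vec J\|_1/n$ plays the role of an inverse temperature. In the usual scaling of statistical physics it is a constant, and the goal is error $O(\eps n)$. The subsequent papers \cite{JKMa,JKMb,JKR} relate this problem to the mean-field approximation and show that $\tilde O(\eps^{-8})$ random vertices determine the answer. Their running times are polynomial in $1/\eps$ for ferromagnetic or high-temperature models, and exponential in general.

Koehler, Lee and Risteski \cite{KLR} approximate $Z$ in polynomial time when all but a few eigenvalues of $J$ lie in a short interval. A dense Ising model has $O(\beta^2/\Delta)$ outlying eigenvalues. For fixed $\beta$ and $\Delta$, running their algorithm on the vertex sample of \cite{JKMb} therefore takes time $(1/\eps)^{O(1+\beta^2/\Delta)}$. We regard this as the best previous bound, although we have not seen it stated. It is specific to pairwise interactions, and its exponent grows as the temperature falls. We show that the exponent is $2$. Informally:

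\begin{theorem}
For dense binary graphical models of any fixed order, at any fixed temperature, $\log Z$ can be approximated to within $\eps n$ in time $O(1/\eps^2)$.
\end{theorem}

Two comments on the scope of this result are in order.
\begin{itemize}
\item The dependence on $\eps$ is optimal, even for ferromagnetic Ising models and even if only probes are counted (Theorem~\ref{thm-lower}).
\item The hidden constant is $2^{\tilde O((1+\beta)^2/\Delta)}$, and we do not claim that it is optimal. If only probes are counted, it can be made polynomial in $\beta$ and $1/\Delta$ (Theorem~\ref{thm-probes}). For $\beta\ge1/\eps$ we recover the running time of \cite{JKM} without improving it.
\end{itemize}

The limit $\beta\to\infty$ includes Max-Cut on dense graphs. There, Bei and Wu \cite{BW} recently showed that $\Theta(\eps^{-2})$ sampled vertices are necessary and sufficient (see also \cite{BK}). The number of probes is larger: $\Theta(\eps^{-4})$ for nonadaptive algorithms \cite{BW,He}, with a cubic lower bound for adaptive ones \cite{He}. Thus the constant in our theorem has to depend on $\beta$, and every fixed temperature needs polynomially fewer probes than zero temperature.

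\section{Overview of results}

\subsection{Notation and definitions}

Fix $k\ge2$. All implied constants may depend on $k$. For an array $J$, we write $\vec J$ for the vector of its entries.

\begin{defn}
A \emph{binary Markov random field of order $k$} is a distribution on $\{\pm1\}^n$ of the form
\[
\Pr[X=x]=\frac1Z\exp\Big(\sum_{j=1}^k\ \sum_{u_1,\dots,u_j\in[n]}J^{(j)}_{u_1\dots u_j}x_{u_1}\cdots x_{u_j}\Big).
\]
It is \emph{$\Delta$-dense}, where $0<\Delta\le1$, if $\Delta\|\vec J^{(j)}\|_\infty\le\|\vec J^{(j)}\|_1/n^j$ for every $j$. We put $\|\vec J\|_1=\sum_j\|\vec J^{(j)}\|_1$ and $\beta=\|\vec J\|_1/n$.
\end{defn}

The case $k=2$ is the Ising model with external fields. As in \cite{JKM}, probing an entry of $J$ or choosing a random vertex takes unit time. We use the unit-cost real-number model: a memory access, a biased coin flip, a comparison, an arithmetic operation, or an evaluation of $\exp$, $\log$, $\cos$ or a square root is one step.

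\subsection{Main results}

\begin{theorem}\label{thm-main}
There are a constant $C=C(k)$ and an algorithm with the following guarantee. Let $\eps,\delta\in(0,1/2]$, let $J$ be a $\Delta$-dense binary Markov random field of order $k$, and set
\[
L=\frac{2}{\Delta}\min\Big\{1+\beta,\ \frac1\eps\Big\}^2 .
\]
Suppose that $n\ge L^C\eps^{-1}\log(1/\eps)$. Given $\eps$, $\delta$ and $\Delta$, with probability at least $1-\delta$ the algorithm returns an $\eps(n+\|\vec J\|_1)$ additive approximation to $\log Z$ within time
\[
L^{CL}\,\eps^{-2}\log(1/\delta).
\]
\end{theorem}

\begin{remark}
Since $L\le2/\eps^2\Delta$, this bound is always $2^{\tilde O(1/\eps^2\Delta)}\log(1/\delta)$. So Theorem~\ref{thm-main} contains the main theorem of \cite{JKM}, with a polynomial requirement on $n$ in place of an exponential one.
\end{remark}

The exponential factor is needed only for computation.

\begin{theorem}\label{thm-probes}
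In the setting of Theorem~\ref{thm-main}, the same approximation can be obtained, with probability at least $1-\delta$, from $L^{C}\eps^{-2}\log(1/\delta)$ probes and in time $(L/\eps)^{CL}\log(1/\delta)$.
\end{theorem}

Density enters the proofs only through the following condition.

\begin{defn}
Let $W_j=n^{j-1}J^{(j)}$. For $L\ge2$, the model is \emph{$L$-bounded} if, for each $j$, the entries of $W_j$ have absolute value at most $L$ and mean square at most $L$.
\end{defn}

\begin{theorem}\label{thm-bounded}
There is $C=C(k)$ such that the following holds. Given $L$ and $\eps,\delta\in(0,1/2]$, and an $L$-bounded model with $n\ge L^C\eps^{-1}\log(1/\eps)$, one can compute $\log Z$ to within $\eps n$, with probability at least $1-\delta$, in time $L^{CL}\eps^{-2}\log(1/\delta)$.
\end{theorem}

\subsection{Approximating the magnetization}

Add $\lambda\sum_ux_u$ to the exponent of the model. Let $Z_\lambda$ be the new partition function and $m_\lambda$ the new expectation of $\sum_ux_u$. As shown in \cite{JKM}, a constant-time algorithm cannot estimate $m_0$ itself, but it can estimate $m_\lambda$ for some nearby $\lambda$. Their reduction now gives the following.

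\begin{theorem}
Let $\eps,\nu,\delta\in(0,1/2]$. For an $L$-bounded model with $n$ sufficiently large, in time $L^{O(L)}(\eps\nu)^{-2}\log(1/\delta)$ one can compute a number which, with probability at least $1-\delta$, is within $\eps n$ of $m_\lambda$ for some $\lambda\in(0,\nu)$.
\end{theorem}

\begin{proof}
We have $m_\lambda=\frac{d}{d\lambda}\log Z_\lambda$, so $(\log Z_\nu-\log Z_0)/\nu=m_\lambda$ for some $\lambda\in(0,\nu)$. Both models are $4L$-bounded. Apply Theorem~\ref{thm-bounded} to each, with accuracy $\eps\nu/2$ and failure probability $\delta/2$.
\end{proof}

\subsection{Tightness of our results}

The next theorem squares the dependence on $\eps$ in the lower bound of \cite{JKM}, and it holds at bounded $\beta$.

\begin{theorem}\label{thm-lower}
Let $\Delta\le1/4$, $\eps\le1/40$ and $\delta\le1/10$, and let $n$ be sufficiently large. Suppose that an adaptive randomized algorithm makes at most $m$ probes and, on every $\Delta$-dense ferromagnetic Ising model with $\beta\le4$, estimates $\log Z$ to within $\eps(n+\|\vec J\|_1)$ with probability at least $1-\delta$. Then
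\[
m\ge\frac{1}{1600\,\eps^2\Delta}\log\frac1{8\delta}.
\]
\end{theorem}

\begin{proof}
Put $\gamma=20\eps$, $p_0=2\Delta$, $p_1=(1+\gamma)p_0$ and $a_i=p_i/\Delta\in[2,3]$. Under hypothesis $i\in\{0,1\}$, let $J$ be a symmetric matrix with zero diagonal whose entries above the diagonal are independently $1/(\Delta n)$ with probability $p_i$, and $0$ otherwise.

With probability $1-o(1)$ the model is $\Delta$-dense and has $\beta\le4$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we also have $|x^TJx-a_i(\sum_ux_u)^2/n|\le n^{3/4}$ for all $x\in\{\pm1\}^n$. In that case $n^{-1}\log Z=\psi(a_i)+o(1)$, where
\[
\psi(a)=\frac1n\log\sum_x\exp\Big(\frac an\Big(\sum_ux_u\Big)^2\Big).
\]
The function $\psi$ is convex, with $\psi(0)=\log2$ and $\psi(2)\ge2$. Hence $\psi(a_1)-\psi(a_0)\ge\gamma(2-\log2)\ge20\eps$. The permitted error is at most $5\eps n$, so the algorithm yields a test that errs with probability at most $2\delta$ under each hypothesis.

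Each new probe reveals an independent Bernoulli variable. By the chain rule, the KL divergence between the two laws of the transcript is at most $m(p_1-p_0)^2/(p_0(1-p_0))\le4m\gamma^2\Delta$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Chapter 2]{Tsy}. Thus $4m\gamma^2\Delta\ge\log\frac1{8\delta}$.
\end{proof}

Fix $\Delta\le1/4$ and $\beta_0\ge4$. For $\Delta$-dense models with $\beta\le\beta_0$, the time and probe complexities are therefore both $\Theta(\eps^{-2}\log(1/\delta))$.

\subsection{Outline of the techniques}

Reading the model induced on a random vertex set is too expensive for us. Sampling noise calls for about $\eps^{-2}$ vertices, and these span about $\eps^{-2k}$ entries. We instead maximize the mean-field functional of the whole model, a nonconcave function of $n$ variables, using only sampled entries.

In Section~\ref{sec-reduce} we find $r=O(L)$ linear statistics such that a quadratic penalty on them makes the functional strongly concave. For Ising models this is a variational form of the Hubbard--Stratonovich step of \cite{KLR}. We find the statistics by sampling slices of the arrays, in the manner of Frieze, Kannan and Vempala \cite{FKV}, and this works for every order $k$. It remains to maximize a function $G(\theta)$ of $r$ variables, each value of which is the optimum of a concave problem. Neither $r$ nor the width of the strip on which $G$ is analytic depends on $\eps$, even at a phase transition.

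The same reduction bounds the error of the mean-field approximation, by an argument in the style of Chatterjee and Dembo \cite{CD}. Many bounds of this kind are known \cite{BM,JKMa,JKR,Aug,LMY}. We prove the one we need in order to obtain the stated range of $n$.

Section~\ref{sec-mlmc} approximates $G$ in three steps.
\begin{enumerate}
\item We solve the concave problem implicitly, using tables of labelled random vertices that resemble the population dynamics of \cite{MP}. Near the maximum, an error of $\sqrt\eps$ in the solution costs only $\eps$ in value. So about $1/\eps$ vertices, with $1/\sqrt\eps$ probes each, are enough, and the cost is about $\eps^{-3/2}$. The convergence proof is a noisy version of the mirror descent analysis of Lu, Freund and Nesterov \cite{LFN}.
\item The randomized multilevel estimator of Blanchet and Glynn \cite{BG} turns the tables into an unbiased estimate of the value of this solution, with bounded variance and bounded expected cost.
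\item When the same random choices are used for all $\theta$, this estimate is close to an analytic function of $\theta$. Multilevel interpolation, as in Heinrich and Sindambiwe \cite{HS}, then recovers $G$ everywhere for a constant times the cost of estimating one value.
\end{enumerate}
The result is a trigonometric polynomial of degree $L^{O(1)}\log(1/\eps)$ in $r$ variables, which we maximize by real algebraic methods.

\section{Preliminaries}

Until Section~\ref{sec-together} the model is $L$-bounded. We write $a\lesssim b$ if $a\le L^Cb$ for some $C$ depending only on $k$. Since $L\ge2$, this notation absorbs constants.

We view vectors as functions on $[n]$ with the uniform measure. Thus $\ip fg=\E_uf(u)g(u)$ and $\|f\|^2=\ip ff$, and gradients are taken for this inner product. We may assume that each $W_j$ is symmetric, since symmetrizing preserves the model and $L$-boundedness and costs $j!$ probes per entry. Then $Z=\sum_xe^{nP(x)}$, where
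\[
P(f)=\sum_j\E_{u_1,\dots,u_j}W_j(u_1,\dots,u_j)f(u_1)\cdots f(u_j).
\]
The gradient and the Hessian kernel of $P$ are
\begin{align*}
\nabla P(f)(u)&=\sum_jj\,\E\,W_j(u,u_2,\dots,u_j)f(u_2)\cdots f(u_j),\\
\nabla^2P(f)(u,v)&=\sum_jj(j-1)\,\E\,W_j(u,v,u_3,\dots,u_j)f(u_3)\cdots f(u_j).
\end{align*}
A kernel $\cH$ acts by $(\cH y)(u)=\E_v\cH(u,v)y(v)$. These formulas give the following fact, for any polynomial of this form whose arrays have entries $\lesssim1$ in absolute value, and also for complex $f$.
\begin{itemize}
\item[(P)] On $\{\|f\|_\infty\le1\}$, each of $P(f)$, $\nabla P(f)(u)$ and $\nabla^2P(f)(u,v)$ is $\lesssim1$ in absolute value, and changes by $\lesssim\E_u|f(u)-f'(u)|$ when $f$ is replaced by $f'$.
\end{itemize}

Let $h(t)$ be the entropy of a $\pm1$ variable of mean $t$, and let $S(f)=\E_uh(f(u))$. Then $h''\le-1$ and $\nabla S(\tanh g)=-g$. The \emph{mean-field value} is
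\[
\phi=\max_{f\in[-1,1]^n}\big(P(f)+S(f)\big).
\]
Put $\Lambda(z)=\log(2\cosh z)$ and $\eta(z)=\Lambda(z)-z\tanh z$, so that $\eta(z)=h(\tanh z)$ for real $z$. On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$. On this strip $\tanh$ and $\eta$ are holomorphic and bounded, as are their first two derivatives.

We next recall trigonometric interpolation. Let
\[
\cG_D=\tfrac{2\pi}D\{0,\dots,D-1\}^r,\qquad \Omega_\rho=\{\theta\in\mathbb C^r:|\operatorname{Im}\theta|_\infty\le\rho\}.
\]
For odd $D$ and a function $F$ on $\R^r$, define
\[
I_DF(\theta)=\sum_{\alpha\in\mathbb Z^r,\ |\alpha|_\infty<D/2}\Big(D^{-r}\sum_{\theta'\in\cG_D}F(\theta')e^{-\mathrm i\alpha\cdot\theta'}\Big)e^{\mathrm i\alpha\cdot\theta}.
\]
This is real when $F$ is real. Sup norms of functions of $\theta$ are taken over $\R^r$.

\begin{lemma}\label{lem-interp}
Let $F$ be a random function that is $2\pi$-periodic in each variable, and let $0<\rho\le1$.
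\begin{enumerate}
\item[(a)] $\E\|I_DF\|_\infty\le D^r\max_{\theta\in\cG_D}\E|F(\theta)|$.
\item[(b)] If $F$ is holomorphic near $\Omega_\rho$ and $\E|F(\theta)|\le\sigma$ for all $\theta\in\Omega_\rho$, then $\E\|F-I_DF\|_\infty\le2\sigma(5/\rho)^re^{-\rho D/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the triangle inequality. For (b), shifting the contour of integration shows that the Fourier coefficients $c_\alpha$ of $F$ satisfy $\E|c_\alpha|\le\sigma e^{-\rho|\alpha|_1}$. The operator $I_D$ maps characters to characters and fixes those with $|\alpha|_\infty<D/2$. So the expected error is at most
\[
2\sigma\sum_{|\alpha|_\infty>D/2}e^{-\rho|\alpha|_1}\le2\sigma e^{-\rho D/4}\Big(\sum_{a\in\mathbb Z}e^{-\rho|a|/2}\Big)^r\le2\sigma e^{-\rho D/4}(5/\rho)^r.\qedhere
\]
\end{proof}

Finally, we use one result from real algebraic geometry.

\begin{theorem}[{\cite[Theorem 1.1]{Ren}}]\label{thm-renegar}
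Whether a system of $s$ polynomial equations and inequalities of degree at most $D\ge2$ in $r$ real variables has a solution can be decided with $(sD)^{O(r)}$ arithmetic operations and comparisons.
\end{theorem}

\section{Reducing the number of variables using random slices}\label{sec-reduce}

The first lemma finds a few directions that account for the large positive curvature of $P$ at all points of the cube simultaneously.

\begin{lemma}\label{lem-slices}
Let $M=k^4L$. In time $L^{O(1)}$ we can construct functions $v_1,\dots,v_r:[n]\to[-M,M]$, with $1\le r=O(L)$, each of which can be evaluated at a vertex in time $L^{O(1)}$. With probability at least $0.97$ they satisfy
\begin{equation}\label{eq-slices}
\ip y{\nabla^2P(f)y}\le\frac12\|y\|^2+\sum_{a=1}^r\ip{v_a}y^2\qquad\text{for all }f\in[-1,1]^n,\ y\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
For $2\le j\le k$ and $s\in[n]^{j-1}$, let $w_s=W_j(\cdot,s)$. Put $Q(y)=\sum_{j=2}^k\E_{s\in[n]^{j-1}}\ip{w_s}y^2$. By Cauchy--Schwarz,
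\begin{equation}\label{eq-Q}
\begin{aligned}
\ip y{\nabla^2P(f)y}&=\sum_jj(j-1)\,\E_s\big[\ip{w_s}y\,y(s_1)f(s_2)\cdots f(s_{j-1})\big]\\
&\le k^3\|y\|\sqrt{Q(y)}\le\tfrac14\|y\|^2+k^6Q(y).
\end{aligned}
\end{equation}

Let $c=1/(12k^6)$ and $m=\lceil100k^2L^4/c^2\rceil$. For each $j$, sample $m$ independent uniform tuples $s$. Let $z(u)\in\R^{(k-1)m}$ list the numbers $m^{-1/2}w_s(u)$ over all sampled tuples, so that $|z(u)|^2\le kL^2$. Define $Ay=\E_uy(u)z(u)$ and $\Gamma=AA^*=\E_uz(u)z(u)^T$. Let $\hat\Gamma$ be the average of $z(u)z(u)^T$ over $m$ fresh uniform vertices.

The quadratic form $|Ay|^2$ has kernel $z(u)\cdot z(v)$. This is an average of $m$ independent terms, each bounded by $kL^2$, whose mean is the kernel of $Q$. So it has variance at most $k^2L^4/m$ for each pair $(u,v)$. Similarly $\E\|\hat\Gamma-\Gamma\|_F^2\le k^2L^4/m$. The mean-square bound on the $W_j$ gives $\E\operatorname{tr}\hat\Gamma\le kL$. By Markov's inequality, with probability at least $0.97$,
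\[
Q(y)\le|Ay|^2+c\|y\|^2\ \text{ for all }y,\qquad\|\hat\Gamma-\Gamma\|_F\le c,\qquad\operatorname{tr}\hat\Gamma\le100kL.
\]
If the last inequality fails, return $r=1$ and $v_1=0$.

Otherwise choose orthonormal vectors $e_1,e_2,\dots$ with $e_a^T\hat\Gamma e_a>c$ for as long as possible. If $\Pi$ is the projection orthogonal to the vectors chosen so far, then completing squares in the form $\Pi(\hat\Gamma-cI)\Pi$ finds the next vector or shows that none exists. The process stops after $r\le100kL/c$ steps. Put $v_a(u)=k^3e_a\cdot z(u)$, and use the single function $v_1=0$ if no vector was chosen.

On the event above, the final projection satisfies $\|\Pi A\|_{\rm op}^2=\|\Pi\Gamma\Pi\|_{\rm op}\le2c$. Hence
\[
k^6Q(y)\le\sum_a\ip{v_a}y^2+3ck^6\|y\|^2 .
\]
Together with \eqref{eq-Q}, this proves \eqref{eq-slices}.
\end{proof}

From now on, fix functions $v_a$ that satisfy \eqref{eq-slices}. For $\theta\in\R^r$ define
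\[
P_\theta(f)=P(f)-\frac12\sum_{a=1}^r\big(\ip{v_a}f-M\cos\theta_a\big)^2,\qquad\Phi_\theta=P_\theta+S,\qquad G(\theta)=\max_{f\in[-1,1]^n}\Phi_\theta(f).
\]
The penalty is nonnegative, and for each $f$ it vanishes for some $\theta$. Therefore
\begin{equation}\label{eq-phi}
\phi=\max_\theta G(\theta).
\end{equation}
The polynomial $P_\theta$ has the same form as $P$. Its arrays are
\[
W_{0,\theta}=-\frac{M^2}2\sum_a\cos^2\theta_a,\qquad W_{1,\theta}=W_1+M\sum_av_a\cos\theta_a,\qquad W_{2,\theta}=W_2-\frac12\sum_av_a\otimes v_a,
\]
and $W_{j,\theta}=W_j$ for $j\ge3$. Each entry is computable in time $L^{O(1)}$. For $\theta\in\Omega_1$ the entries and their derivatives in $\theta$ are $\lesssim1$ in absolute value, so (P) applies.

The Hessian of $P_\theta$ does not depend on $\theta$. By \eqref{eq-slices} and (P), for some $1\le K=L^{O(1)}$,
\begin{equation}\label{eq-hess}
-K\|y\|^2\le\ip y{\nabla^2P_\theta(f)y}\le\tfrac12\|y\|^2\qquad(f\in[-1,1]^n,\ y\in\R^n).
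\end{equation}
Thus $\Phi_\theta$ is $\frac12$-strongly concave. Its maximizer $f_\theta$ is interior, because $h'$ is unbounded at $\pm1$. So $f_\theta=\tanh g_\theta$, where $g_\theta$ is the unique real solution of $g=\nabla P_\theta(\tanh g)$.

\begin{lemma}\label{lem-analytic}
For some $\rho=L^{-O(1)}$, the maps $\theta\mapsto f_\theta$ and $G$ have periodic holomorphic extensions to a neighbourhood of $\Omega_\rho$. On $\Omega_\rho$ we have $\|f_\theta\|_\infty\le1$ and $|G(\theta)|\lesssim1$. Moreover, $\|f_\theta-f_{\theta_0}\|_\infty\lesssim|\theta-\theta_0|_\infty$ for $\theta\in\Omega_\rho$ and $\theta_0\in\R^r$.
\end{lemma}

\begin{proof}
Fix a real $\theta_0$ and write $g_0=g_{\theta_0}$. Let $R_\theta(g)=g-\nabla P_\theta(\tanh g)$. Its derivative $R'(g)$ in $g$ does not depend on $\theta$. Put $\cM=R'(g_0)$. Then $\cM z=z-\cH(\sigma z)$, where $\cH=\nabla^2P_{\theta_0}(f_{\theta_0})$ and $\sigma=1-f_{\theta_0}^2\in(0,1]^n$ acts by pointwise multiplication.

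Let $z$ be real, $w=\cM z$ and $y=\sigma z$. By \eqref{eq-hess},
\[
\|y\|^2\le\ip yz=\ip yw+\ip y{\cH y}\le\|y\|\|w\|+\tfrac12\|y\|^2 .
\]
So $\|y\|\le2\|w\|$, and (P) gives $\|z\|_\infty\le\|w\|_\infty+\|\cH y\|_\infty\lesssim\|w\|_\infty$. Hence $\cM$ is invertible and $\|\cM^{-1}\|_{\infty\to\infty}\lesssim1$. As $\cM$ is real, this bound also holds on complex vectors.

Using (P) again, choose $1\le K_1=L^{O(1)}$ so that
\[
\|\cM^{-1}\|_{\infty\to\infty}\le K_1,\qquad\|R'(g)-\cM\|_{\infty\to\infty}\le K_1\|g-g_0\|_\infty,\qquad\|R_\theta(g_0)\|_\infty\le K_1|\theta-\theta_0|_\infty
\]
for all complex $g,\theta$ with $\|g-g_0\|_\infty\le1/2$ and $|\theta-\theta_0|_\infty\le1$. When $|\theta-\theta_0|_\infty<1/(4K_1^4)$, the map $g\mapsto g-\cM^{-1}R_\theta(g)$ sends the complex ball $\|g-g_0\|_\infty\le1/(2K_1^2)$ into itself and is a $\frac12$-contraction there.

Its fixed point is a uniform limit of iterates that are holomorphic in $\theta$, so it is holomorphic. It lies within $2K_1^2|\theta-\theta_0|_\infty\le1/2$ of $g_0$. For real $\theta$ it is real, and hence equals $g_\theta$. By the identity theorem, these local extensions agree on overlaps and are periodic.

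Take $\rho=1/(8K_1^4)$. The claims follow from $f_\theta=\tanh g_\theta$ and $G(\theta)=P_\theta(f_\theta)+\E_u\eta(g_\theta(u))$. For distant $\theta_0$, the Lipschitz bound follows by summing the local one along the segment from $\theta_0$ to $\operatorname{Re}\theta$.
\end{proof}

The last lemma of this section shows that it is enough to estimate $\phi$.

\begin{lemma}\label{lem-mf}
For $n\ge2$, we have $|\log Z-n\phi|\lesssim\log n$.
\end{lemma}

\begin{proof}
If $x$ has independent coordinates with means $f$, then $\log Z\ge n\E P(x)+nS(f)$ by the Gibbs variational principle. Only tuples with a repeated vertex contribute to $\E P(x)-P(f)$, so this difference is $\lesssim1/n$ in absolute value. This gives the lower bound on $\log Z$.

For the upper bound, let $Z_\theta=\sum_xe^{nP_\theta(x)}$. For each $x$ there is a $\theta\in\{0,\pi/n,\dots,\pi\}^r$ with $nP(x)-nP_\theta(x)\lesssim1$. There are $(n+1)^r$ such points. By \eqref{eq-phi}, it therefore suffices to show that $\log Z_\theta-nG(\theta)\lesssim1$ for every real $\theta$.

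Let $x$ have law $e^{nP_\theta(x)}/Z_\theta$, and put $g=\nabla P_\theta(x)$ and $m=\tanh g$. The conditional mean of $x_u$ given the other spins is $\tanh\big(\frac12\int_{-1}^1\nabla P_\theta(x^{u\leftarrow t})(u)\,dt\big)$. By (P), it differs from $m(u)$ by $\lesssim1/n$.

Call $\psi:\{\pm1\}^n\to\R^n$ \emph{stable} if $\|\psi(x)\|_\infty\lesssim1$ and flipping one spin changes $\psi(x)$ by $\lesssim1/n$ in sup norm. For such $\psi$, the coordinate $\psi(x)(u)$ differs by $\lesssim1/n$ from a function of the spins other than $x_u$. Hence
\begin{equation}\label{eq-stable}
|\E\ip{\psi(x)}{x-m}|\lesssim1/n.
\end{equation}

Put
\[
\psi_1=\int_0^1\nabla P_\theta(m+t(x-m))\,dt,\qquad\cH=\int_0^1\nabla^2P_\theta(m+t(x-m))\,dt,\qquad\xi=g-\nabla P_\theta(m).
\]
By (P), the functions $g$, $m$, $\psi_1$, $\xi$ and $\cH\xi$ are stable. We have $P_\theta(x)-P_\theta(m)=\ip{\psi_1}{x-m}$. Also $\xi=\cH(x-m)$, so $\|\xi\|^2=\ip{\cH\xi}{x-m}$. Thus \eqref{eq-stable} gives
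\begin{equation}\label{eq-energy}
|\E P_\theta(x)-\E P_\theta(m)|\lesssim1/n,\qquad\E\|\xi\|^2\lesssim1/n.
\end{equation}
Since $\nabla\Phi_\theta(m)=-\xi$, strong concavity gives $\|m-f_\theta\|\le2\|\xi\|$. Now $g-g_\theta=\xi+\nabla P_\theta(m)-\nabla P_\theta(f_\theta)$, and so $\E\|g-g_\theta\|^2\lesssim1/n$.

The entropy $H(x)$ is at most the cross-entropy with respect to the product measure with means $f_\theta$. Therefore
\begin{align*}
\frac{H(x)}n&\le\E_u\Lambda(g_\theta(u))-\E\ip{g_\theta}x\le\E_u\Lambda(g_\theta(u))-\E\ip{g_\theta}m+\frac{L^{O(1)}}n\\
&\le\E S(m)+\frac12\E\|g-g_\theta\|^2+\frac{L^{O(1)}}n.
\end{align*}
The second inequality is \eqref{eq-stable} with $\psi=g_\theta$. The third uses the pointwise bound $\Lambda(g_\theta)\le\Lambda(g)+m(g_\theta-g)+\frac12(g_\theta-g)^2$. Combining this with \eqref{eq-energy}, we obtain
\[
\log Z_\theta=n\E P_\theta(x)+H(x)\le n\E\Phi_\theta(m)+L^{O(1)}\le nG(\theta)+L^{O(1)}.\qedhere
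\]
\end{proof}

\section{Approximating the reduced problem using multilevel Monte Carlo}\label{sec-mlmc}

We now approximate $G$ uniformly. The random choices in this section are vertices, indices and levels, and their laws do not depend on $\theta$. \emph{We use the same choices for every $\theta$.} Each quantity we construct is thus a random function of $\theta$, which we may evaluate at whichever real points we need.

\subsection{Solving the concave problem}

Let $d\ge2$ be an integer, and put
\[
q=d^2,\qquad\tau=\frac1{K+1},\qquad T=2\lceil8\tau^{-1}\log d\rceil.
\]
We build tables numbered $0,\dots,T-1$. Table $t$ consists of $q$ pairs $(u_{t,i},x_{t,i})$, each made of a vertex and a label in $[-1,1]$.

Once tables $0,\dots,t-1$ exist, a \emph{$t$-draw at a vertex $u$} is the following random number. With probability $(1-\tau)^t$ it is $0$. Otherwise it uses one table $s<t$, where table $s$ is used with probability $\tau(1-\tau)^{t-1-s}$. We then choose independent uniform indices $i_2,\dots,i_k\in[q]$ and return
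\begin{equation}\label{eq-draw}
\sum_{j=1}^kj\,W_{j,\theta}(u,u_{s,i_2},\dots,u_{s,i_j})\,x_{s,i_2}\cdots x_{s,i_j}.
\end{equation}
A draw is $\lesssim1$ in absolute value. It takes expected time $L^{O(1)}$, since $s$ can be found by flipping coins of bias $\tau$.

To build table $t$, do the following independently for each $i\in[q]$. Choose $u_{t,i}$ uniformly, average $d$ independent $t$-draws at $u_{t,i}$, and let $x_{t,i}$ be $\tanh$ of this average. For one value of $\theta$, building all the tables takes expected time $\lesssim d^3\log d$.

Let $\cT$ denote all random choices made in this construction. Let $g^t(u)$ be the mean of a fresh $t$-draw at $u$ given $\cT$, and put
\[
f^t=\tanh g^t,\qquad\tilde G(\theta)=\Phi_\theta(f^T)\le G(\theta).
\]
The algorithm never computes $g^t$ or $f^t$.

\begin{lemma}\label{lem-tables}
For every real $\theta$:
\begin{enumerate}
\item[(a)] $\E[G(\theta)-\tilde G(\theta)]\lesssim d^{-2}$;
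\item[(b)] $\E\big(x_{t,i}-f_\theta(u_{t,i})\big)^2\lesssim d^{-1}$ for $T/2\le t<T$ and $i\in[q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_s(u)$ be the average of \eqref{eq-draw} over $i_2,\dots,i_k$, and let $\xi_t=b_t-\nabla P_\theta(f^t)$. Then $g^0=0$ and
\begin{equation}\label{eq-step}
g^{t+1}=(1-\tau)g^t+\tau b_t=g^t+\tau\big(\nabla\Phi_\theta(f^t)+\xi_t\big).
\end{equation}

We first bound $\xi_t$. Condition on the tables before $t$. They determine $f^t$, and the pairs in table $t$ are then independent and identically distributed. An average of $d$ draws at $u$ has mean $g^t(u)$ and variance $\lesssim1/d$. Put $\bar f(u)=\E[x_{t,i}\mid u_{t,i}=u]$. Since $\tanh'$ and $\tanh''$ are bounded,
\begin{equation}\label{eq-label}
\E\big(x_{t,i}-f^t(u_{t,i})\big)^2\lesssim1/d,\qquad\|\bar f-f^t\|_\infty\lesssim1/d.
\end{equation}
When the indices are distinct, \eqref{eq-draw} with $s=t$ has mean $\nabla P_\theta(\bar f)(u)$. The remaining index tuples form an $O(1/q)$ fraction. Changing one pair of the table changes $b_t(u)$ by $\lesssim1/q$, so $b_t(u)$ has variance $\lesssim1/q$ by the Efron--Stein inequality. With (P), \eqref{eq-label} and $q=d^2$, this gives
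\begin{equation}\label{eq-noise}
\E\|\xi_t\|^2\lesssim d^{-2},
\end{equation}
uniformly in $t$.

Next we analyse the iteration. Let
\[
B(f,f')=S(f')+\ip{\nabla S(f')}{f-f'}-S(f)\ge\tfrac12\|f-f'\|^2 .
\]
By \eqref{eq-hess},
\begin{equation}\label{eq-relative}
\tfrac12B(f,f')\le\Phi_\theta(f')+\ip{\nabla\Phi_\theta(f')}{f-f'}-\Phi_\theta(f)\le\tau^{-1}B(f,f').
\end{equation}
Write $B_t=B(f_\theta,f^t)$. Expanding the definition of $B$ gives
\[
\ip{g^{t+1}-g^t}{f_\theta-f^{t+1}}=B_t-B_{t+1}-B(f^{t+1},f^t).
\]
Apply the left inequality of \eqref{eq-relative} to $(f_\theta,f^t)$ and the right one to $(f^{t+1},f^t)$. With \eqref{eq-step} and the last identity, we get
\begin{equation}\label{eq-descent}
\begin{aligned}
0\le\tau\big(G(\theta)-\Phi_\theta(f^{t+1})\big)
&\le\tau\ip{\nabla\Phi_\theta(f^t)}{f_\theta-f^{t+1}}-\tfrac\tau2B_t+B(f^{t+1},f^t)\\
&=(1-\tfrac\tau2)B_t-B_{t+1}-\tau\ip{\xi_t}{f_\theta-f^{t+1}}\\
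&\le(1-\tfrac\tau2)B_t-(1-\tfrac\tau4)B_{t+1}+2\tau\|\xi_t\|^2.
\end{aligned}
\end{equation}
The last step uses $\|\xi_t\|\sqrt{2B_{t+1}}\le2\|\xi_t\|^2+B_{t+1}/4$.

It follows that $B_{t+1}\le(1-\tau/4)B_t+3\tau\|\xi_t\|^2$. Since $B_0\le\log2$, \eqref{eq-noise} gives
\[
\E B_t\le e^{-\tau t/4}+12\max_s\E\|\xi_s\|^2\lesssim d^{-2}\qquad(t\ge T/2).
\]
Part (a) now follows from \eqref{eq-descent} with $t=T-1$. Part (b) follows from \eqref{eq-label} and $\|f^t-f_\theta\|^2\le2B_t$, because $u_{t,i}$ is uniform and independent of $f^t$.
\end{proof}

\subsection{Estimating the value of the solution}

Choose fresh independent uniform vertices $u_1,\dots,u_k$, and put
\[
\Psi(z_1,\dots,z_k)=\eta(z_1)+\sum_{j=0}^kW_{j,\theta}(u_1,\dots,u_j)\tanh z_1\cdots\tanh z_j.
\]
Given $\cT$, the mean of $\Psi(g^T(u_1),\dots,g^T(u_k))$ is $\tilde G(\theta)$. Substituting draws for the unknown values $g^T(u_l)$ introduces a bias, which we remove as in \cite{BG}.

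Choose a level $\ell\ge1$ with probability $p_\ell=2\cdot3^{-\ell}$. Generate vectors $V_1,\dots,V_{2^\ell}\in\R^k$ whose $l$-th coordinates are $T$-draws at $u_l$, using fresh choices for every draw. Let $A$ and $A'$ be the averages of the first and second halves of this list. Define
\[
X=\Psi\Big(\frac{A+A'}2\Big)-\frac{\Psi(A)+\Psi(A')}2,\qquad Y(\theta)=\Psi(V_1)+\frac X{p_\ell}.
\]
Since $\sum_\ell2^\ell p_\ell<\infty$, one evaluation of $Y$ takes expected time $L^{O(1)}$.

We do not control the labels at complex $\theta$. For the analysis we therefore introduce \emph{ideal draws}, which use the same random choices but replace each label $x_{s,i}$ in \eqref{eq-draw} by $f_\theta(u_{s,i})$. Let $X^\circ$ and $Y^\circ(\theta)$ be the resulting versions of $X$ and $Y(\theta)$.

\begin{lemma}\label{lem-estimator}
After decreasing $\rho$ by a factor $L^{O(1)}$, the following hold.
\begin{enumerate}
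\item[(a)] For real $\theta$, $\E[Y(\theta)\mid\cT]=\tilde G(\theta)$ and $\E[Y(\theta)^2\mid\cT]\lesssim1$.
\item[(b)] The functions $Y^\circ$ and $\E[Y^\circ\mid\cT]$ are periodic and holomorphic near $\Omega_\rho$, and $\E|Y^\circ(\theta)|^2\lesssim1$ on $\Omega_\rho$.
\item[(c)] For real $\theta$, $\E|Y(\theta)-Y^\circ(\theta)|^2\lesssim d^{-1/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $\cT$ and $u_1,\dots,u_k$. The $V_i$ are then independent, identically distributed and $\lesssim1$ in norm. The function $\Psi$ and its first two derivatives are $\lesssim1$ in absolute value. The linear terms in $X$ cancel, so $|X|\lesssim|A-A'|^2$. The fourth moment bound for sums of independent centered variables gives
\begin{equation}\label{eq-level}
\E[\,|X|^2\mid\ell\,]\lesssim4^{-\ell}.
\end{equation}
Hence the second moment of $Y$ is $\lesssim1+\sum_\ell3^\ell4^{-\ell}\lesssim1$.

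Let $\mu_\ell$ be the mean of $\Psi$ at an average of $2^\ell$ of the vectors. Then $\E[X\mid\ell]=\mu_\ell-\mu_{\ell-1}$. So the mean of $Y$ telescopes to $\lim_\ell\mu_\ell=\Psi(g^T(u_1),\dots,g^T(u_k))$. Averaging over the vertices proves (a).

(b) By Lemma~\ref{lem-analytic}, an ideal draw is periodic and holomorphic, is $\lesssim1$ in absolute value, and has imaginary part $\lesssim|\operatorname{Im}\theta|_\infty$. Decrease $\rho$ so that these imaginary parts are at most $1/2$ near $\Omega_\rho$. The bounds on $\Psi$ and its derivatives hold on the convex set $|\operatorname{Im}z|_\infty\le1/2$. So $Y^\circ$ is holomorphic, and the proof of \eqref{eq-level} and of the second moment bound applies to it. Finally, $\E[Y^\circ\mid\cT]$ is a series over $\ell$ of finite sums of holomorphic functions, and \eqref{eq-level} shows that it converges uniformly.

(c) A draw differs from its ideal version by $\lesssim\sum_{l=2}^k|x_{s,i_l}-f_\theta(u_{s,i_l})|$. A $T$-draw uses a table $s<T/2$ with probability at most $(1-\tau)^{T/2}\le d^{-8}$. By Lemma~\ref{lem-tables}(b), the difference therefore has second moment $\lesssim1/d$. By convexity, the same holds for averages of draws.

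The Lipschitz bound on $\Psi$, together with \eqref{eq-level} for $X$ and $X^\circ$, now gives
\[
\E[\,|X-X^\circ|^2\mid\ell\,]\lesssim\min\{4^{-\ell},d^{-1}\}\le4^{-5\ell/6}d^{-1/6}.
\]
Thus $\E|Y-Y^\circ|^2\lesssim d^{-1}+d^{-1/6}\sum_\ell3^\ell4^{-5\ell/6}$. The series converges because $3^6<4^5$.
\end{proof}

\subsection{Interpolating in $\theta$}

Let $C_1=C_1(k)$ be a sufficiently large constant. Let $D_*$ be the least power of $3$ exceeding $L^{C_1}\log(1/\eps)$, and set
\[
d=\lceil D_*^{24r}\eps^{-1/2}\rceil,\qquad N=L^{C_1L}\eps^{-2}.
\]
Below, $D$ ranges over $1,3,9,\dots,D_*$, and $I_{1/3}=0$. The grids $\cG_D$ are nested.

\medskip
\noindent\textbf{Algorithm 1} (multilevel approximation of $G$).
\begin{enumerate}
\item Build the tables for every $\theta\in\cG_{D_*}$.
\item For each $D$, generate $N_D=\lceil N/D^{r+1}\rceil$ copies of the random function $Y$, independent given $\cT$. Evaluate their average $\bar Y_D$ on $\cG_D$.
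\item Return the coefficients of $\hat G=\sum_D(I_D-I_{D/3})\bar Y_D$.
\end{enumerate}

\begin{lemma}\label{lem-alg}
Algorithm 1 runs in expected time $L^{O(L)}\eps^{-2}$, and $\E\|\hat G-G\|_\infty\le\eps/100$.
\end{lemma}

\begin{proof}
Write $\bar Y_D=\tilde G+U_D+R_D$. Here $U_D$ is the average of the copies of $Y^\circ$ and $R_D$ is the average of the copies of $Y-Y^\circ$, each centered at its conditional mean given $\cT$. We have $N_D^{-1/2}\le D^rN^{-1/2}$. By Lemma~\ref{lem-estimator}, $U_D$ is holomorphic and
\[
\E|U_D(\theta)|\lesssim D^rN^{-1/2}\quad(\theta\in\Omega_\rho),\qquad\E|R_D(\theta)|\lesssim d^{-1/12}D^rN^{-1/2}\quad(\theta\in\R^r).
\]
Telescoping gives
\[
\hat G-G=(I_{D_*}G-G)+I_{D_*}(\tilde G-G)+\sum_D(I_D-I_{D/3})U_D+\sum_D(I_D-I_{D/3})R_D.
\]
Apply Lemma~\ref{lem-interp}(b) to the first and third terms; the summand $D=1$ of the third is just $U_1(0)$. Apply Lemma~\ref{lem-interp}(a) to the other two terms. With Lemmas~\ref{lem-analytic} and~\ref{lem-tables}(a), we obtain
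\[
\E\|\hat G-G\|_\infty\lesssim(5/\rho)^re^{-\rho D_*/4}+\frac{D_*^r}{d^2}+\frac{(5/\rho)^r}{\sqrt N}\sum_DD^re^{-\rho D/12}+\frac{D_*^{2r}}{d^{1/12}\sqrt N}.
\]
The factor hidden here does not depend on $C_1$.

We have $(5/\rho)^r=L^{O(L)}$. Since $D^{r+1}e^{-\rho D/12}\le(12(r+1)/\rho)^{r+1}$ and $\sum_D1/D\le3/2$, the sum in the third term is also $L^{O(L)}$. By the choice of $d$, the second term is at most $\eps/D_*$ and the fourth is at most $N^{-1/2}$. So the expected error is at most $\eps/100$ when $C_1$ is large enough.

Step 1 takes expected time $\lesssim D_*^rd^3\log d\le D_*^{O(L)}\eps^{-3/2}$. Step 2 makes $\sum_DN_DD^r\le2N+2D_*^r$ evaluations of $Y$, and Step 3 takes time $D_*^{O(L)}$. The inequality $x^p\le(2p)^pe^{x/2}$, with $x=\log(1/\eps)$ and $p=O(L)$, gives
\begin{equation}\label{eq-absorb}
D_*^{O(L)}\le L^{O(L)}\eps^{-1/2}.
\end{equation}
This proves the bound on the running time.
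\end{proof}

\section{Putting it all together}\label{sec-together}

\begin{proof}[Proof of Theorem~\ref{thm-bounded}]
Construct $v_1,\dots,v_r$ by Lemma~\ref{lem-slices} and run Algorithm 1. Stop it, and output $0$, if it exceeds $100$ times the bound on its expected running time. By Lemma~\ref{lem-alg} and Markov's inequality, with probability at least $0.9$ we obtain $\hat G$ with $\|\hat G-G\|_\infty\le\eps/4$. By \eqref{eq-phi}, we then have $|\max\hat G-\phi|\le\eps/4$.

Expand $\hat G$ as a polynomial of degree at most $rD_*$ in the $2r$ variables $c_a=\cos\theta_a$ and $s_a=\sin\theta_a$. For a given $y$, Theorem~\ref{thm-renegar} decides whether the inequality $\hat G\ge y$ and the equations $c_a^2+s_a^2=1$ have a common solution. Since $|\phi|\le kL+1$, binary search finds $\max\hat G$ to within $\eps/4$ in $O(\log(L/\eps))$ calls. This takes time $D_*^{O(L)}$, which is within our budget by \eqref{eq-absorb}.

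Output $n$ times the value found. The hypothesis on $n$ and Lemma~\ref{lem-mf} give $|\log Z-n\phi|\le\eps n/2$, so the error is at most $\eps n$. The median of $O(\log(1/\delta))$ independent runs has this accuracy with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For independent uniform $u_1,\dots,u_k$, the variable $\sum_jn^{j-1}|J^{(j)}_{u_1\dots u_j}|$ has mean $\beta$ and is at most $\beta/\Delta$. A median of means with $O(\Delta^{-1}\log(1/\delta))$ samples estimates $\beta$ to within $\beta/3$, with probability at least $1-\delta/2$. From this we get a number $b$ with $1+\beta\le b\le2(1+\beta)$.

Put $t=\min\{1,4/(\eps b)\}$ and $L'=2(tb)^2/\Delta$. Then $tb\ge1$ and $2\le L'\le16L$. By density, the arrays $W_j$ of the model $tJ$ have entries bounded by $t\beta/\Delta$ and mean square at most $(t\beta)^2/\Delta$. So $tJ$ is $L'$-bounded. Use Theorem~\ref{thm-bounded} to estimate $\log Z(tJ)$ to within $\eps n/4$, with failure probability $\delta/2$, and divide the estimate by $t$.

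Since $1/t\le b$, the result is within $\eps(1+\beta)n/2$ of $t^{-1}\log Z(tJ)$. If $t=1$ we are done. Otherwise, let $E_{\max}$ be the largest value of the exponent of the original model. Both $\log Z(J)$ and $t^{-1}\log Z(tJ)$ lie in $[E_{\max},E_{\max}+t^{-1}n\log2]$. They therefore differ by at most $\eps bn/4\le\eps(1+\beta)n/2$.
\end{proof}

\section{Extensions}

We finish by making the number of probes polynomial in $L$. The entries of $J$ read for the tables, or for a copy of $Y$, do not depend on $\theta$. We can therefore evaluate $Y$ on a fine grid without extra probes, and replace interpolation by chaining.

\begin{proof}[Proof of Theorem~\ref{thm-probes}]
By the arguments of Section~\ref{sec-together}, it suffices to estimate $\phi$ to within $\eps/2$ for an $L$-bounded model, with probability $0.9$, using $\lesssim\eps^{-2}$ probes in expectation. Apply Lemma~\ref{lem-slices} and assume \eqref{eq-slices}.

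For a large constant $C_2$, let $2^m$ be the least power of $2$ exceeding $L^{C_2}/\eps$, and now take $d=\lceil2^{m/2}\rceil$. Build the tables for all $\theta\in\cG_{2^m}$. This uses $\lesssim d^3\log d\lesssim\eps^{-2}$ probes.

For $\theta\in\cG_{2^m}$ and $0\le j\le m$, let $\theta^j$ be obtained by rounding $\theta$ down to $\cG_{2^j}$. We call $(\theta^{j-1},\theta^j)$ the \emph{link of level $j$} of $\theta$. There are $2^{jr}$ links of level $j$ in all. The \emph{length} of such a link is
\[
\lambda=4^{-j}+\sum_{s<T}\tau(1-\tau)^{T-1-s}\,\frac1q\sum_{i=1}^q\big(x_{s,i}(\theta^j)-x_{s,i}(\theta^{j-1})\big)^2\le5,
\]
which we can compute from the tables. Lemmas~\ref{lem-analytic} and~\ref{lem-tables}(b) give $\E\lambda\lesssim4^{-j}+1/d\lesssim2^{-j/2}$. Given $\cT$, the $T$-draws at the two ends of the link differ by $\lesssim\lambda$ in mean square. The proof of Lemma~\ref{lem-estimator}(c), with $\lambda$ in place of $1/d$, therefore shows that
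\[
\E\big[\,|Y(\theta^j)-Y(\theta^{j-1})|^2\mid\cT\,\big]\lesssim\lambda^{1/6}.
\]

Call the link \emph{short} if $\lambda\le L^{C_2}2^{-j/4}$. For each short link, estimate $\tilde G(\theta^j)-\tilde G(\theta^{j-1})$ by a median of means, with error $\eps/(20j^2)$ and failure probability $2^{-2jr}/100$. This needs $\lesssim j^52^{-j/24}\eps^{-2}\lesssim\eps^{-2}$ copies of $Y$, and the same copies serve all links. Also estimate $\tilde G(0)$ with error $\eps/20$ and failure probability $1/100$.

With probability at least $0.98$, summing these estimates gives $\tilde G(\theta)$ to within $\eps/4$ for every $\theta$ whose links are all short. Output the largest of the sums, or $0$ if there is no such $\theta$. Since $\tilde G\le G\le\phi$, none of the sums exceeds $\phi+\eps/4$.

For the other direction, let $\theta$ be a maximizer of $G$ rounded down to $\cG_{2^m}$. The function $G$ is $L^{O(1)}$-Lipschitz, because each map $\theta\mapsto P_\theta(f)$ is. Lemma~\ref{lem-tables}(a) then gives $\E[\phi-\tilde G(\theta)]\lesssim2^{-m}$. For large $C_2$, Markov's inequality and a union bound over the levels show that, with probability at least $0.98$, all links of $\theta$ are short and $\tilde G(\theta)\ge\phi-\eps/4$. The output is then at least $\phi-\eps/2$.

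The total failure probability is at most $0.07$. The grid has $(L/\eps)^{O(L)}$ points, which gives the running time.
\end{proof}

\end{document}
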